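# Topology of random band-limited surfaces in high dimensions: connectivity thresholds and a real Lefschetz theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero sets of band-limited functions have been proposed as models for high-dimensional data, in the expectation that a typical one is connected and that its bandwidth measures its complexity. We test this expectation for the $d$-dimensional common zero set of $n-d$ independent trigonometric polynomials on the $n$-torus, with standard Gaussian coefficients and frequencies in $\{-K,\dots,K\}^n$. For large $n$, and uniformly in $d$, $K$ and $k\le d/2$, we compute up to a factor $e^{O(n)}$ the expected number of independent $k$-cycles of the surface that bound in the torus. Sharp transitions follow as $n\to\infty$. At fixed $K$, the surface becomes connected at dimension $d\sim\sqrt{2n\log n/\log3}$. A hypersurface stays connected until $\log K\sim\kappa_*n$, where $\kappa_*=0.4300\ldots$ is explicit. At fixed $K$, a hypersurface has the homotopy groups of the torus up to degree $n/2-(1+o(1))\sqrt n\log n/(\pi\sqrt2)$, where the agreement first fails. The method also determines, up to a factor $e^{O(n)}$, the constants in the large-degree growth of the expected Betti numbers of Kostlan random real varieties. The earlier lower bounds for these constants were doubly exponentially small in $n$.

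## 1 Introduction

Many imaging and learning algorithms assume that the data lie on a smooth surface in a space of high dimension. Zou and Jacob [20] model this surface as the zero set of a trigonometric polynomial with Fourier support $\Lambda$, and develop a sampling theory in which $|\Lambda|-1$ random points determine an irreducible surface. They interpret the model through two geometric expectations. The first is that an irreducible surface has one connected component, apart from pathological cases [20, §2.3.4]. The second is that $|\Lambda|$ measures how complicated the surface is.

In a fixed dimension $n\geq2$ the first expectation is false. Almost every polynomial with frequencies in $\{-K,\dots,K\}^n$ is irreducible [11], while a random one has on the order of $K^n$ components as $K\to\infty$ [16]. However, the model is intended for large $n$, and limits in fixed dimension say little about that regime. This leads to three questions: **(a)** when is a typical band-limited surface in high dimensions connected, **(b)** how much of its topology is inherited from the ambient space, and **(c)** how large is the rest? Since data manifolds often have small dimension, we allow every codimension.

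We answer these questions for Gaussian coefficients and a cubic band. For a surface of dimension $d$ and for $k\le d/2$, the expected number of independent $k$-cycles that bound in the torus is

$$\exp\Big(n\log(K\sqrt n)-d^2I_\sigma(k/d)+O(n)\Big).$$

Here $I_\sigma$ is a rate function from random matrix theory, and $\sigma$ is an explicit function of $n,d,K$. When the exponent is sufficiently negative, the surface has the homotopy groups of the torus through degree $k$, with high probability. When it is sufficiently positive, the number of cycles is close to its mean on the exponential scale.

In particular, the first expectation of [20] is correct for hypersurfaces up to an exponentially large bandwidth. For surfaces of dimension below about $\sqrt{2n\log n/\log3}$ it fails even when $K=1$. In every dimension $d$, the total Betti number exceeds $|\Lambda|$ by a factor $n^{n/2}e^{O(n)}$.

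The closest earlier work is that of Gayet and Welschinger on random real algebraic varieties of large degree. They bounded expected Betti numbers from above by integrals over symmetric matrices of prescribed signature [9, 10]. Their lower bounds [8, 9], obtained by a barrier method, are doubly exponentially small in the dimension, and we know of none that matches the upper bounds. Fyodorov, Lerario and Lundberg [7] also obtained superexponentially decaying upper bounds for the density of components. Limit laws in fixed dimension are proved in [16, 17, 18]. In growing dimension, intersections of quadrics are studied in [13], and Kent-Dobias [12] studies Euler characteristics of solution sets by methods of statistical physics.

Our upper bound follows this tradition. It combines Bott's proof of the Lefschetz theorem [5] with a Kac–Rice count as in [2]. The main contribution is the matching lower bound. In place of a barrier, we count critical points whose Hessian has one very small eigenvalue. The cubic term at such a point creates two cycles of the surface with intersection number $\pm1$. This is the classical picture of a cancelling pair of handles, and we show that imposing it costs only a factor $e^{O(n)}$. We also prove matrix estimates with error $O(n)$ in the exponent. The usual large deviation error $o(n^2)$ is too large for hypersurfaces of fixed bandwidth.

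### 1.1 Terminology and notation

Throughout, $1\le d\le n-1$, $m=n-d$ and $p=d+1$. The dimension $n$ exceeds an absolute constant. The letters $C,c$ and the constants in $O(\cdot)$ are absolute. *With high probability* means with probability tending to one as $n\to\infty$, where $d$ and $K$ may depend on $n$.

The index $\operatorname{ind}M$ of a symmetric matrix is its number of negative eigenvalues, and $M_E$ is its compression to a subspace $E$. We write $\|\cdot\|$ for the operator norm of a linear or multilinear map and $\|\cdot\|_F$ for the Frobenius norm.

Homology has coefficients in any fixed field. For a surface $\mathcal S$ in a manifold $X$, the *excess Betti number* is

$$e_k(\mathcal S)=\dim\ker\big(H_k(\mathcal S)\to H_k(X)\big).$$

In the torus, $e_k\le b_k\le e_k+\binom nk$. A nonempty surface has $e_0+1$ components.

### 1.2 Background on Morse theory and the Kac–Rice formula

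Let $X$ be closed and connected. Let $0$ be a regular value of $\psi:X\to\mathbb R^m$, and put $\mathcal S=\psi^{-1}(0)$. Suppose that the critical points of $Q=|\psi|^2/2$ outside $\mathcal S$ are nondegenerate. Up to homotopy, $X$ is obtained from $\mathcal S$ by attaching one $j$-cell for each such point of index $j$ [5, 15]. If $\mathcal C_k$ counts those of index at most $k+1$, then

$$e_k(\mathcal S)\le\mathcal C_k,\qquad \mathcal C_k=0\ \Longrightarrow\ \pi_j(\mathcal S)\to\pi_j(X)\text{ is bijective for }0\le j\le k. \tag{1}$$

Next, let $Z$ be a smooth Gaussian vector field whose value at each point $t$ has a density $\varphi_t$. Its zeros are almost surely nondegenerate, and for nonnegative measurable weights $w$,

$$\mathbb E\sum_{Z(t)=0}w(t)=\int\mathbb E\big[\,|\det\nabla Z(t)|\,w(t)\ \big|\ Z(t)=0\big]\,\varphi_t(0)\,dt. \tag{2}$$

The weight may depend on the underlying Gaussian field. See [3, Chapter 6] for continuous weights. The measurable case follows because both sides define measures.

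## 2 Random surface representation

### 2.1 Band-limited surfaces

Let $\Lambda=\{-K,\dots,K\}^n$ with $K\ge1$. Let $\psi_1,\dots,\psi_m$ be independent copies of

$$|\Lambda|^{-1/2}\sum_{l\in\Lambda}\big(a_l\cos2\pi l\cdot x+a'_l\sin2\pi l\cdot x\big),$$

where all coefficients are independent standard normal variables. After normalization, each copy is uniform on the $L^2$ unit sphere of real polynomials with band $\Lambda$. Put $\psi=(\psi_1,\dots,\psi_m)$ and $\mathcal S=\psi^{-1}(0)\subset\mathbb T^n$. By Sard's theorem, $0$ is almost surely a regular value. Thus $\mathcal S$ is empty or a closed oriented manifold of dimension $d$.

We rescale the torus to have side $\ell=2\pi\sqrt{K(K+1)/3}$. Each component of $\psi$ then has covariance $\mathbb E\,e^{i\xi\cdot(x-y)}$. The coordinates of the random frequency $\xi$ are independent, symmetric, of variance one and bounded by $\sqrt3$. Moreover,

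$$s:=\operatorname{Var}(\xi_1^2)=\frac45-\frac{3}{5K(K+1)}\in\Big[\frac12,\frac45\Big).$$

### 2.2 Derivatives at a point

Let $P_0,\dots,P_3$ be the orthonormal polynomials for the law of $\xi_1$. We omit $P_3$ when $K=1$, since $\xi_1$ then takes three values. Apply the Fourier multipliers $i^{|a|}\prod_jP_{a_j}(\xi_j)$, $|a|\le3$, to each component of $\psi$ and evaluate at $x$. The result is a real standard normal vector $Y(x)$ with at most $n^4$ coordinates. It carries the same information as the derivatives of $\psi$ at $x$ through order three.

For a unit vector $\omega\in\mathbb R^m$, let $f=\omega\cdot\psi$, and let $\psi^\perp$ be the part of $\psi$ orthogonal to $\omega$. The objects

$$u=f(x),\quad\nabla f(x),\quad M=\nabla^2f(x)+uI,\quad\psi^\perp(x),\quad J=\nabla\psi^\perp(x),\quad(\partial_i\partial_j\partial_lf(x))_{i<j<l}$$

are independent. Their entries are independent and standard normal, except that $M$ is symmetric and its diagonal entries have variance $s$. The subspace $E=\ker J$ has dimension $p$ almost surely. When $m=1$, we have $E=\mathbb R^n$ and all conditions on $J$ are void.

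## 3 Lifting mapping and matrices of small index

### 3.1 Lifting to a product with a sphere

Define $F(x,\omega)=\omega\cdot\psi(x)$ on $\mathbb T^n\times S^{m-1}$. Its gradient $(\nabla f,\psi^\perp)$ is standard normal. At a critical point,

$$\mathcal H:=\nabla^2F=\begin{pmatrix}M&J^T\\J&0\end{pmatrix}-uI,\qquad\nabla^2Q=J^TJ+u(M-uI),\qquad|\det\nabla^2Q|=|u|^{p}|\det\mathcal H|. \tag{3}$$

The critical points of $Q$ outside $\mathcal S$ correspond to those of $F$ with $u>0$, and equally to those with $u<0$. They are therefore almost surely nondegenerate.

Let $\mathcal P$ be a property invariant under translations of $\mathbb T^n$ and orthogonal maps of $\mathbb R^m$. By (2), the expected number of critical points of $F$ with this property is

$$V\,\mathbb E\big[\,|\det\mathcal H|\,1_{\mathcal P}\ \big|\ \nabla F=0\big],\qquad V=\frac{\ell^n|S^{m-1}|}{(2\pi)^{(n+m-1)/2}}=K^nn^{-m/2}e^{O(n)}. \tag{4}$$

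Here and below we use $j^j=n^je^{O(n)}$ for $1\le j\le n$.

### 3.2 An invariant matrix model

For $\sigma\in[1/2,2]$, put $\beta_\sigma=\frac1{2\sigma}-\frac14\ge0$. Let $W_{p,\sigma}$ be the symmetric $p\times p$ matrix with density proportional to

$$\exp\big(-\tfrac14\operatorname{tr}W^2-\beta_\sigma(\operatorname{tr}W)^2/p\big).$$

For symmetric $A$, the variance of $\operatorname{tr}(AW_{p,\sigma})$ is $2\operatorname{tr}A^2-(2-\sigma)(\operatorname{tr}A)^2/p$. Hence each $p$-dimensional compression of $\widetilde M:=W_{n,s}$ has the law of $W_{p,\sigma}$ with

$$\sigma=2-(2-s)\,p/n. \tag{5}$$

The laws of $M$ and $\widetilde M$ differ only on the traceless diagonal matrices. For $\Phi\ge0$ this gives

$$\mathbb E\Phi(M)=(2/s)^{(n-1)/2}\,\mathbb E\big[\Phi(\widetilde M)e^{-\beta_s\Delta(\widetilde M)}\big],\qquad\Delta(A)=\sum_i\Big(A_{ii}-\frac{\operatorname{tr}A}n\Big)^2. \tag{6}$$

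### 3.3 The cost of a small index

For a probability measure $\mu$ on $\mathbb R$ with moments $m_1,m_2$, write $\Sigma(\mu)=\iint\log|x-y|\,d\mu\,d\mu$. Define

$$\mathcal E_\sigma(\mu)=\tfrac14m_2+\beta_\sigma m_1^2-\tfrac12\Sigma(\mu)-\tfrac38,\qquad I_\sigma(\alpha)=\inf\{\mathcal E_\sigma(\mu):\mu((-\infty,0))\le\alpha\}.$$

**Proposition 1.** *Let $\sigma\in[1/2,2]$.*

*(a) For $0\le\alpha\le1/2$ there is a unique minimizer. It gives mass $\alpha$ to $(-\infty,0)$, is supported in $[-C,C]$, and has density at most $C|x|^{-1/2}$. The function $I_\sigma(\alpha)$ is bounded, Lipschitz and nonincreasing in each variable, and it vanishes for $\alpha\ge1/2$.*

*(b) Let $q$ be the positive root of $(2/\sigma-1)q(1+q)=1-3q$. Then*

$$\kappa(\sigma):=I_\sigma(0)=-\tfrac14\log q+\tfrac18(1-q)(1-3q).$$

*(c) Uniformly in $\sigma$, $\ I_\sigma(\frac12-\delta)\sim\dfrac{\pi^2\delta^2}{2\log(1/\delta)}$ as $\delta\downarrow0$.*

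For $\sigma=2$, the value $\kappa(2)=\frac14\log3$ is due to Dean and Majumdar [6], and the expansion (c) to Majumdar, Nadal, Scardicchio and Vivo [14]. For $\sigma=4/5$ we have $q=(\sqrt{105}-9)/6$, which gives

$$\kappa_*:=\kappa(4/5)=0.4300\ldots$$

Let $\mathcal W(k,h)$ be the set of symmetric $p\times p$ matrices of index $k$ that have one eigenvalue in $[h,2h]$ and all others of modulus in $[p^{-1/2},C\sqrt p]$. Here $C$ is a sufficiently large constant.

**Proposition 2.** *Let $W=W_{p,\sigma}$, with $p=d+1\ge2$ and $\sigma\in[1/2,2]$.*

*(a) For every integer $k\ge0$, $\ \mathbb P(\operatorname{ind}W\le k)\le\exp(-d^2I_\sigma(k/d)+Cp)$.*

*(b) For $0\le k\le d/2$ and $0<h\le1/(4\sqrt p)$,*

$$\mathbb E\big[|\det W|\,1_{\mathcal W(k,h)}(W)\big]\ge h^2p^{p/2}\exp(-d^2I_\sigma(k/d)-Cp).$$

The two propositions are proved in Appendices 7.1 and 7.2.

## 4 Surface topology from the bandwidth

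### 4.1 The main theorem

In this section $\sigma$ is given by (5), and

$$\Theta=n\log(K\sqrt n),\qquad\Xi_k=\Theta-d^2I_\sigma(k/d).$$

There are about $e^\Theta$ critical points in all. The second term in $\Xi_k$ is the cost of having index about $k$.

**Proposition 3.** *For $0\le k\le d/2$, $\ \mathbb E\,\mathcal C_k\le e^{\Xi_k+Cn}$.*

**Proposition 4.** *For $0\le k\le d/2$, there is a random variable $N\geq0$ such that $e_k(\mathcal S)\ge40^{-n}N$ almost surely, and*

$$\mathbb EN\ge e^{\Xi_k-Cn},\qquad\operatorname{Var}N\le\frac Cn(\mathbb EN)^2+e^{Cn\log\log n}\,\mathbb EN.$$

The proofs are in Appendices 7.3 and 7.4. Together with (1) and the inequalities of Markov and Chebyshev, these propositions give the main theorem.

**Theorem 5 (Surfaces of any dimension and bandwidth).** *There are absolute constants $n_0,C$ such that, for $n\ge n_0$, $1\le d\le n-1$, $K\ge1$ and $0\le k\le d/2$, the surface of Section 2.1 satisfies the following.*

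1. *$|\log\mathbb E\,e_k(\mathcal S)-\Xi_k|\le Cn$.*
2. *With probability at least $1-e^{\Xi_k+Cn}$, the surface is nonempty and connected, and $\pi_j(\mathcal S)\to\pi_j(\mathbb T^n)$ is bijective for all $j\le k$.*
3. *If $\Xi_k\ge Cn\log\log n$, then $|\log e_k(\mathcal S)-\Xi_k|\le Cn$ with probability at least $1-C/n$.*

Poincaré duality gives the Betti numbers above the middle degree. Since $\Theta\ge\frac12n\log n$, both $n$ and $n\log\log n$ are $o(\Theta)$. The theorem therefore yields sharp thresholds even when $K=1$.

### 4.2 Case 1: Connected components

**Theorem 6 (Connectivity).** *Fix $\varepsilon>0$. Each of the following holds with high probability.*

1. *If $\Theta\le(1-\varepsilon)\kappa(\sigma)d^2$, then $\mathcal S$ is connected. If $\Theta\ge(1+\varepsilon)\kappa(\sigma)d^2$, then $\mathcal S$ has $\exp(\Theta-\kappa(\sigma)d^2+O(n))$ components.*
2. *Let $K$ be fixed and $d_*=\sqrt{2n\log n/\log3}$. Then $\mathcal S$ is connected if $d\ge(1+\varepsilon)d_*$, and disconnected if $d\le(1-\varepsilon)d_*$.*
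3. *Let $d=n-1$ and $K_*=e^{\kappa_*n}/\sqrt n$. Then $\mathcal S$ is connected if $K\le cK_*$, and disconnected if $K\ge(\log n)^CK_*$.*

*Proof.* Apply Theorem 5 with $k=0$. In part 1 we have $\Xi_0\le-\varepsilon\Theta$ or $\Xi_0\ge\varepsilon\Theta/(1+\varepsilon)$, respectively.

In part 2, $\Theta\sim\frac12n\log n$. We always have $\kappa(\sigma)\ge\frac14\log3$, and $\kappa(\sigma)\to\frac14\log3$ when $d\le d_*$.

In part 3, $\sigma=s$. Hence $\kappa_*\le\kappa(\sigma)\le\kappa_*+CK^{-2}$, and $\Xi_0=n\log(K/K_*)-(\kappa(\sigma)-\kappa_*)n^2+O(n)$. ∎

### 4.3 Case 2: Higher homotopy groups

By the Lefschetz theorem, a smooth complex projective complete intersection has the homotopy groups of its ambient space below half its real dimension. Real zero sets obey no such rule in general. Random ones come close to it. Let $k_*$ be the least $k$ for which $\pi_k(\mathcal S)\to\pi_k(\mathbb T^n)$ is not bijective.

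**Theorem 7 (Real Lefschetz theorem with sharp range).** *If $n\to\infty$ and $\Theta/d^2\to0$, then, in probability,*

$$\frac d2-k_*=(1+o(1))\,\frac1\pi\sqrt{\Theta\log(d^2/\Theta)}.$$

*For hypersurfaces of fixed bandwidth, the right side is $(1+o(1))\sqrt n\log n/(\pi\sqrt2)$.*

*Proof.* Put $w=\pi^{-1}\sqrt{\Theta\log(d^2/\Theta)}$, so that $w\to\infty$ and $w=o(d)$. For fixed $t>0$ and $k=\lfloor d/2-tw\rfloor$, Proposition 1(c) gives $\Xi_k=(1-t^2+o(1))\Theta$.

If $t>1$, then $k_*>k$ with high probability by Theorem 5(2). If $t<1$, then $e_k>0$ with high probability by Theorem 5(3). This forces $k_*\le k$. Otherwise, since $\pi_{k+1}(\mathbb T^n)=0$, the inclusion would be $(k+1)$-connected and hence injective on $H_k$. ∎

### 4.4 Case 3: Total Betti number

**Corollary 8.** *For all $d$ and $K$, the sum of the Betti numbers of $\mathcal S$ is $|\Lambda|\,n^{n/2}e^{O(n)}$, in expectation and with high probability.*

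*Proof.* For $k=\lfloor d/2\rfloor$, Proposition 1(a) gives $\Xi_k=\Theta+O(n)$, so Theorem 5 gives the lower bound. The upper bound follows from $\Xi_k\le\Theta$, $b_k\le e_k+2^n$ and Poincaré duality. ∎

## 5 Relation to random real algebraic varieties

A Kostlan polynomial of degree $D$ is the centered Gaussian homogeneous polynomial on $\mathbb R^{n+1}$ with covariance $(x\cdot y)^D$. Let $X_D\subset\mathbb{RP}^n$ be the common zero set of $n-d$ independent ones. For fixed $n$, its expected Betti numbers have order $D^{n/2}$ [8, 9, 10]. We can now determine how the constants depend on the dimensions.

**Theorem 9 (Kostlan varieties).** *Let $n\ge n_0$, $1\le d\le n-1$ and $0\le k\le d/2$. As $D\to\infty$, the upper and lower limits of $D^{-n/2}\,\mathbb E\,b_k(X_D;\mathbb Z/2)$ are both*

$$\exp\big(-d^2I_2(k/d)+O(n)\big).$$

*In particular, for hypersurfaces the Nazarov–Sodin constant $\lim_DD^{-n/2}\,\mathbb E\,b_0(X_D)$ equals $3^{-n^2/4}e^{O(n)}$.*

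The existence of the last limit is proved in [16]. The theorem is proved in Appendix 7.5.

## 6 Conclusion

For Gaussian surfaces with a cubic band in high dimensions, the excess Betti numbers through the middle degree match the Morse bound in expectation, up to a factor $e^{O(n)}$. This locates the transition to connectivity and the first degree in which the surface differs from the torus. We have not determined the factor $e^{O(n)}$, the behavior inside the transition windows, or the effect of other band shapes and coefficient laws.

## 7 Appendix

### 7.1 Proof of Proposition 1

Write $\beta=\beta_\sigma$.

**(a)** The functional $\mathcal E_2$ has compact sublevel sets and is strictly convex where finite. Its minimum is zero, attained at the semicircle law $\mu_{sc}$ on $[-2,2]$ [1, §2.6; 4]. Jensen's inequality gives $\Sigma(\mu)\le\frac12\log(2m_2)$. So $m_2$ is bounded and $m_1$ is continuous on sublevel sets, and $\mathcal E_\sigma$ has the same properties.

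The constraint is closed and convex, so there is a unique minimizer $\mu$. Comparison with the uniform law on $[0,1]$ bounds its energy and its first two moments. The constraint is saturated, since otherwise mixing with $\mu_{sc}$ would lower the energy.

For $z\notin\mathbb R$, let $\phi(x)$ be the real or imaginary part of $x/(z-x)$. For small $|t|$, the map $x\mapsto x+t\phi(x)$ preserves signs. Differentiate the energy of the image measure at $t=0$. With $G(z)=\int(z-x)^{-1}d\mu$ and $\gamma=4\beta m_1$, we obtain

$$zG(z)^2=\int\frac{x(x+\gamma)}{z-x}\,d\mu=z(z+\gamma)G(z)-(z+\gamma+m_1).$$

Finite energy excludes an atom at zero. Stieltjes inversion now shows that $\mu$ has density

$$\frac1{2\pi}\Big(4+\frac{4(\gamma+m_1)}x-(x+\gamma)^2\Big)_+^{1/2}.$$

This gives the bounds on the support and the density.

Monotonicity is clear, and the bound on $m_1$ gives the Lipschitz property in $\sigma$. For the variable $\alpha$, take the minimizer at $\alpha+t\le1/2$. Remove mass $t$ from the negative axis and spread it uniformly on $[0,1]$. The density bound keeps $\int|\log|x-y||\,d\mu(y)$ bounded on $[-C,C]$ for both measures. The energy therefore changes by $O(t)$, and $I_\sigma(\alpha)\le I_\sigma(\alpha+t)+Ct$.

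**(b)** Put $r=\sqrt q$, $b=(1-q)/r$ and $\gamma=(1-3q)/r$. The function

$$G(z)=\tfrac12\Big(z+\gamma-(z+b)\sqrt{1-4r/z}\Big)=\frac1z+\frac{r(1+q)}{z^2}+\cdots$$

is the Cauchy transform of the probability density $\frac1{2\pi}(x+b)\sqrt{(4r-x)/x}$ on $(0,4r)$. The equation for $q$ says that $\gamma=4\beta m_1$. Thus the first variation $x^2/4+2\beta m_1x-\int\log|x-y|\,d\mu(y)$ is constant on $[0,4r]$ and increasing beyond $4r$. By convexity, this measure is the minimizer.

In the variable $x=2r(1-\cos\theta)$, the measure is $\pi^{-1}(1+(1-q)\cos\theta-q\cos2\theta)\,d\theta$ on $[0,\pi]$. Using $\log|x-x'|=\log r-2\sum_{j\geq1}j^{-1}\cos j\theta\cos j\theta'$, we find

$$m_1=r(1+q),\qquad m_2=2q+3q^2,\qquad\Sigma=\tfrac12\log q-\tfrac12(1-q)^2-\tfrac14q^2.$$

Substitution gives the formula.

**(c)** For compactly supported $\mu$ of finite energy and $\nu=\mu-\mu_{sc}$, expansion about $\mu_{sc}$ gives

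$$\mathcal E_\sigma(\mu)=\frac12\int_0^\infty|\hat\nu(t)|^2\frac{dt}t+\beta m_1^2+\int\zeta\,d\mu. \tag{7}$$

Here $\zeta(x)=x^2/4-1/2-\int\log|x-y|\,d\mu_{sc}(y)$ is nonnegative and vanishes on $[-2,2]$. Put $\eta=\delta/\log(1/\delta)$.

For the upper bound, let $\nu$ have density $\eta/x$ on $\delta<|x|<1$. Then $\mu_{sc}+\nu$ is admissible for small $\delta$, and $m_1=2\eta$. Since $|\hat\nu(t)|=2\eta\,\big|\int_{\delta t}^ty^{-1}\sin y\,dy\big|$, formula (7) equals $\frac12\eta^2(\pi^2\log(1/\delta)+O(1))$.

For the lower bound, let $\mu$ be the minimizer. Let $g$ equal one on $[-C,-\eta]$, vanish outside $[-C-1,0]$, and be linear in between. Then $|\int g\,d\nu|\ge\delta-\eta$. Also $\hat g$ is bounded and $|t\hat g(t)|\le\min(1,2/(\eta t))+2/t$, so $\int_0^\infty t|\hat g|^2dt\le\log(1/\eta)+C$. Parseval's identity and Cauchy–Schwarz give

$$\int_0^\infty|\hat\nu(t)|^2\frac{dt}t\ge\frac{\pi^2(\delta-\eta)^2}{\log(1/\eta)+C}.$$

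With (7), this matches the upper bound. ∎

### 7.2 Proof of Proposition 2

By Mehta's integral [1, §2.5] and Stirling's formula, the ordered eigenvalues $x_1<\dots<x_p$ of $W/\sqrt p$ have density

$$p^{p/2}e^{3p^2/8+O(p)}\exp\Big(-\frac p4\sum x_i^2-\beta\Big(\sum x_i\Big)^2\Big)\prod_{i<j}(x_j-x_i). \tag{8}$$

The term with $\beta=\beta_\sigma$ changes the normalizing integral only by the factor $\sqrt{\sigma/2}$.

**(a)** Let $\mu$ spread mass $1/d$ uniformly over each of the $d$ gaps $[x_i,x_{i+1}]$. If $\operatorname{ind}W\le k$, then $\mu((-\infty,0))\le k/d$, so $\mathcal E_\sigma(\mu)\ge I_\sigma(k/d)$.

Put $R=1+|x_1|+|x_p|$ and $a_{ij}=\log((x_j-x_i)/R)\le0$ for $i<j$. Let $A_{ij}$ be the mean of $\log(|x-y|/R)$ over the product of gaps $i$ and $j$. Then

$$\begin{aligned}A_{ii}&=a_{i,i+1}-\tfrac32,\\A_{i,i+1}&\ge a_{i,i+2}-\tfrac32\ge\tfrac14a_{i,i+2}+\tfrac38(a_{i,i+1}+a_{i+1,i+2})-\tfrac32,\\A_{ij}&\ge\tfrac14(a_{ij}+a_{i+1,j}+a_{i,j+1}+a_{i+1,j+1})\qquad(j\ge i+2).\end{aligned}$$

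The second line uses $\mathbb E\log\min(U,U')=-3/2$ for independent uniform variables on $[0,1]$. The third uses concavity of the logarithm.

Sum these bounds to estimate $\frac12\sum_iA_{ii}+\sum_{i<j}A_{ij}$. Each $a_{i,i+1}$ receives weight at most $3/2$, and every other $a_{ij}$ receives weight at most one. Since $a_{ij}\le0$, it follows that

$$\prod_{i<j}(x_j-x_i)\le e^{d^2\Sigma(\mu)/2+Cp}\,R^d\prod_i(x_{i+1}-x_i)^{-1/2}.$$

For a large constant $C_1$, the event $\sum x_i^2>C_1p$ has probability at most $\exp(-p^2\sup I_\sigma)$, so we may discard it. We have

$$\sum x_i^2\ge d\,m_2+\tfrac12(x_1^2+x_p^2),\qquad\sum x_i=d\,m_1+\tfrac12(x_1+x_p).$$

In particular, $|m_1|\le C$. On the remaining part of $\{\operatorname{ind}W\le k\}$, the density (8) is therefore at most

$$p^{p/2}\exp\Big(-d^2I_\sigma(k/d)+CpR-\frac p8(x_1^2+x_p^2)\Big)\prod_i(x_{i+1}-x_i)^{-1/2}.$$

For fixed $x_1,x_p$, the last product integrates to $\pi^{d/2}(x_p-x_1)^{d/2-1}/\Gamma(d/2)$. The gamma factor cancels $p^{p/2}$ up to $e^{O(p)}$. The remaining integral over $x_1,x_p$ is at most $e^{Cp}$.

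**(b)** We use quantile intervals, as in [4]. Take the minimizer for $\alpha=k/d$, and let $\mu$ be its image under $x\mapsto x+\operatorname{sgn}(x)/p$. This map does not decrease distances, so $\mathcal E_\sigma(\mu)\le I_\sigma(k/d)+C/p$. Write $\mu=d^{-1}\sum_{i=1}^d\mu_i$, with probability measures $\mu_i$ on consecutive intervals of total length at most $C$.

Draw $y_i$ from $\mu_i$ independently, and draw $y_0$ uniformly from $[h/\sqrt p,2h/\sqrt p]$. These $p$ numbers occur in a fixed order. Multiplied by $\sqrt p$, they form a spectrum allowed in $\mathcal W(k,h)$. We record four estimates.

- By the density bound, the entropy of $(y_1,\dots,y_d)$ is at least $-d\log d-Cp$.
- The interval lengths give $\sum_i\Sigma(\mu_i)\le d\log(C/d)$. Hence $\mathbb E\sum_{1\le i<j}\log|y_i-y_j|\ge\frac{d^2}2\Sigma(\mu)+\frac d2\log d-Cp$.
- For $i\ge1$ we have $|y_i-y_0|\ge|y_i|/2$, and $\mathbb E\sum_{i\ge1}\log|y_i|\ge-Cp$.
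- The mean of $\frac p4\sum y_i^2+\beta(\sum y_i)^2$ is $d^2(m_2/4+\beta m_1^2)+O(p)$.

By Jensen's inequality, the logarithm of an integral is at least the mean logarithm of the integrand under a trial law, plus the entropy of that law. Apply this to (8) multiplied by $|\det W|=p^{p/2}\prod_{i\ge0}|y_i|$. The size and the entropy of $y_0$ together contribute at least $\log(h^2/p)$. Adding the four estimates gives the claim. ∎

### 7.3 Proof of Proposition 3

If $u>0$, then (3) gives $(\nabla^2Q)_E\preceq uM_E$. Thus $\operatorname{ind}\nabla^2Q\le k+1$ implies $\operatorname{ind}M_E\le k+1$, an event independent of $u$. By (5), (6) and Propositions 1(a) and 2(a), its probability is at most $\exp(-d^2I_\sigma(k/d)+Cn)$.

Put $\mathcal H_0=\mathcal H+uI$ and $n'=n+m-1$. The arithmetic-geometric mean inequality gives $|\det\mathcal H|\le(|u|+\|\mathcal H_0\|_F/\sqrt{n'})^{n'}$. On the event $\|\mathcal H_0\|_F\le C_1n$, the mean of this bound over $u$ is at most $(C\sqrt n)^{n'}$.

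For large $C_1$, the complementary event has probability at most $\exp(-2n^2\sup I_\sigma)$. By Cauchy–Schwarz, it contributes at most $(C\sqrt n)^{n'}\exp(-n^2\sup I_\sigma)$. Formula (4) now gives

$$\mathbb E\,\mathcal C_k\le V(C\sqrt n)^{n+m-1}e^{-d^2I_\sigma(k/d)+Cn}=e^{\Xi_k+O(n)}.\qquad∎$$

### 7.4 Proof of Proposition 4

#### 7.4.1 Folds

Call $x$ *tame* if

$$\|\nabla^j\psi(x)\|\le n^4C_0^j\sqrt{j!}\qquad\text{for all }j\ge0. \tag{9}$$

The absolute constant $C_0$ is chosen in Lemma 13. By Taylor expansion, derivatives of any fixed order are then $O(n^4)$ on the unit ball about $x$.

Let $(x,\omega)$ be a critical point of $F$ with $x$ tame and $JJ^T\succeq n^{-2}I$. Apply the implicit function theorem to $\psi^\perp$ and differentiate the resulting identity four times. This gives an absolute constant $B\ge10$ for which the following holds with $L=n^B$. Near $x$, the set $\{\psi^\perp=0\}$ is a graph

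$$x+y+\phi(y),\qquad y\in E,\quad|y|<1/L,$$

where $\phi(y)\in E^\perp$, $|\phi(y)|\le|y|$ and $\nabla\phi(0)=0$. The derivatives of $g(y)=f(x+y+\phi(y))$ through order four are bounded by $L$.

In this chart, $\{g=0\}$ is an open piece of $\mathcal S$. We have $g(0)=u$, $\nabla g(0)=0$ and $\nabla^2g(0)=M_E-uI$. For $v\in E$, the derivative $\partial_v^3g(0)$ equals

$$\tau(v)=\nabla^3f(x)(v,v,v)-3\big\langle\nabla^2f(x)v,\ J^T(JJ^T)^{-1}\nabla^2\psi^\perp(x)(v,v)\big\rangle.$$

This formula involves only $Y(x)$, $\omega$ and $v$, so it makes sense without tameness. Set $h=L^{-10}$.

**Definition 10.** A critical point $(x,\omega)$ of $F$ is a *candidate* if

1. $h^{7/2}\le-u\le2h^{7/2}$;
2. $JJ^T\succeq n^{-2}I$ and $M_E\in\mathcal W(k,h)$;
3. $|\tau(v)|\ge1$, where $v$ is a unit eigenvector of $M_E$ for its eigenvalue in $[h,2h]$;
4. $|Y(x)|\le n^3$.

A *fold* is a candidate with $x$ tame. Let $N'$ and $N$ be the numbers of candidates and folds.

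Since $\psi(x)=u\omega$ and $u<0$, a candidate is determined by $x$.

At a candidate, $\|M\|\le Cn^3$. Write $\nabla^2Q$ in blocks for $E\oplus E^\perp$. The block on $E^\perp$ is $J^TJ(I+O(n^5|u|))$, and its Schur complement is $uM_E(I+O(n^8|u|/h))$. Both relative errors tend to zero. With (3), this gives

$$\|(\nabla^2Q)^{-1}\|\le h^{-5},\qquad|\det\mathcal H|\ge2^{-n}\det(JJ^T)\,|\det M_E|. \tag{10}$$

#### 7.4.2 Each fold creates homology

**Lemma 11.** *Within distance $30h$ of a fold, $\mathcal S$ contains closed oriented submanifolds $Z_-$ and $Z_+$, of dimensions $k$ and $d-k$, with intersection number $\pm1$. The cycle $Z_-$ bounds in the torus.*

*Proof.* Choose the sign of $v$ so that $\tau=\tau(v)<0$. Let $\lambda\in[h,3h]$ be the eigenvalue of $\nabla^2g(0)$ on $v$, and put $r=\lambda/|\tau|\in[h/L,3h]$. For $|\theta|\le4$,

$$g(\theta rv)=u+\lambda r^2\Big(\frac{\theta^2}2-\frac{\theta^3}6\Big)+O(Lh^4).$$

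We have $\lambda r^2\ge h^3/L^2\gg h^{7/2}\gg Lh^4$. So the values at $\theta=-1,0,1,4$ have signs $+,-,+,-$ and moduli at least $h^{7/2}$. All values on the segment are $O(h^3)$.

Decompose $E=\mathbb Rv\oplus E_-\oplus E_+$ according to the signs of the other eigenvalues. Then $\dim E_-=k$ and $\dim E_+=d-k$. For $w\in E_\pm$ with $|w|\le h$, and $|t|\le4r$, Taylor's formula gives

$$\pm\big(g(tv+w)-g(tv)\big)\ge\frac{|w|^2}{3\sqrt n}-CLh^2|w|\ge\frac{|w|^2}{4\sqrt n}-C\sqrt nL^2h^4.$$

The last term is $o(h^{7/2})$, and $h^2/\sqrt n\gg h^3$. Consider the cylinders

$$D_-=\{tv+w:0\le t\le4r,\ w\in E_-,\ |w|\le h\},\qquad D_+=\{tv+w:|t|\le r,\ w\in E_+,\ |w|\le h\}.$$

The estimates show that $g<0$ on $\partial D_-$ and $g>0$ on $\partial D_+$. The cylinders together span $E$. They meet in the segment from $0$ to $rv$, along which $g$ passes from negative to positive.

After an arbitrarily small common translation, both cylinders and this segment are transverse to $\{g=0\}$. Put $Z_\pm=D_\pm\cap\{g=0\}$. These are closed oriented manifolds. They meet transversally in $\{g=0\}$, at the zeros of $g$ on the segment. Up to one overall sign, each intersection has the sign of $\partial_vg$, so the total is $\pm1$. Finally, $Z_-$ bounds $D_-\cap\{g\ge0\}$. Transporting these sets by the graph proves the lemma. ∎

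#### 7.4.3 Folds do not cluster too much

The next argument combines Taylor approximation with Bézout's theorem, in the manner of Yomdin [19].

**Lemma 12.** *A ball of radius $60h$ contains at most $40^n$ folds. For each constant $C_1$, a ball of radius $C_1\sqrt{\log n}$ contains at most $(C_2\log n)^n$ folds, where $C_2$ depends only on $C_1$.*

*Proof.* Work with the periodic lift to $\mathbb R^n$. On the unit ball about a fold, $\|\nabla^3Q\|\le L$. By (10), $Q$ has no other critical point within distance $2h^6$. By the contraction principle, any function within $h^{12}$ of $Q$ in $C^2$ on the ball of radius $h^6$ has a nondegenerate critical point in that ball.

Suppose that the given ball has radius $R$ and contains a fold $x$. Let $\Pi$ be the Taylor polynomial of $\psi$ at $x$ of degree $j_0$. On the ball of radius $3R$ about $x$, (9) gives $\|\psi\|_{C^2}\le n^4e^{C(1+R^2)}$ and

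$$\|\nabla^i(\psi-\Pi)\|\le n^4\sum_{j>j_0}\frac{j^2C_0^j(3R)^{j-i}}{\sqrt{j!}}\qquad(i\le2).$$

Take $j_0=20$ if $R=60h$, and take $j_0$ to be a large multiple of $\log n$ if $R=C_1\sqrt{\log n}$. In both cases $|\Pi|^2/2$ is within $h^{12}$ of $Q$ in $C^2$. Each fold in the given ball then produces a distinct nondegenerate critical point of $|\Pi|^2$. Bézout's theorem allows at most $(2j_0)^n$ of these. ∎

By greedy selection, there are at least $40^{-n}N$ folds at mutual distances greater than $60h$. Their cycles $Z_-$ and $Z_+$ have a diagonal intersection matrix with entries $\pm1$. The classes of the cycles $Z_-$ are therefore independent, and $e_k(\mathcal S)\ge40^{-n}N$.

#### 7.4.4 The first moment

**Lemma 13.** *We have $\mathbb EN'\ge e^{\Xi_k-Cn}$ and $\mathbb EN\ge(1-1/n)\,\mathbb EN'$.*

*Proof.* We use (4) and (10), and replace $M$ by $\widetilde M$ through (6). Condition 1 of Definition 10 is independent of $(\widetilde M,J)$ and has probability at least $ch^{7/2}$.

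The standard Wishart identities are

$$\mathbb E\operatorname{tr}(JJ^T)^{-1}=\frac{m-1}{p-1},\qquad\mathbb E\det(JJ^T)^{-1}=\prod_{j=p+1}^n\frac1{j-2}.$$

By Markov's inequality, with probability at least $1/2$,

$$JJ^T\succeq n^{-2}I,\qquad\det(JJ^T)\ge n^me^{-Cn},\qquad\|J\|_F\le Cn. \tag{11}$$

Given $J$, the matrix $\widetilde M_E$ has the law of $W_{p,\sigma}$. The covariance of $\widetilde M$ in the Frobenius inner product has spectrum in $[1/2,2]$. So, given also a value of $\widetilde M_E$ in $\mathcal W(k,h)$, the mean of $\|\widetilde M\|_F^2$ is $O(n^2)$.

Let $\Omega$ be the event that (11) holds, $\widetilde M_E\in\mathcal W(k,h)$ and $\|\widetilde M\|_F\le Cn$. Proposition 2(b) yields

$$\mathbb E\big[\det(JJ^T)\,|\det\widetilde M_E|\,1_\Omega\big]\ge n^{m+d/2}e^{-d^2I_\sigma(k/d)-Cn}. \tag{12}$$

Both this integrand and the law of $(\widetilde M,J)$ are invariant under orthogonal changes of coordinates in $\mathbb R^n$. Under a uniformly random such change, the mean of $\Delta(\widetilde M)$ is at most $2\|\widetilde M\|_F^2/n$, and the mean of $\sum v_i^4$ is $3/(n+2)$. At the cost of a factor $1/2$ in (12), we may therefore add the conditions

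$$\Delta(\widetilde M)\le Cn,\qquad\sum v_i^4\le\tfrac14.$$

The first makes the weight in (6) at least $e^{-Cn}$.

Now fix such $u,M,J$. The derivatives $\partial_i\partial_j\partial_lf$ with distinct indices contribute to $\tau(v)$ an independent normal term of variance

$$36\sum_{i<j<l}v_i^2v_j^2v_l^2\ge6\Big(1-3\sum v_i^4\Big)\ge1.$$

Thus condition 3 holds with probability at least $0.3$. Condition 4 fails with probability $O(n^{-2})$, by Markov's inequality. Multiplying (12) by $V$ and by these factors gives $\mathbb EN'\ge e^{\Xi_k-Cn}$.

For the second claim, it suffices by (4) to show that $x$ is tame with probability at least $1-1/n$, given any value of $Y(x)$ of norm at most $n^3$. By the inequalities of Hölder and Khintchine, $\nabla^j\psi(x)$ evaluated on unit vectors has standard deviation at most $\rho_j=C_3^j\sqrt{j!}$ in each output direction. Its conditional mean therefore has norm at most $n^3\rho_j$.

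Conditioning does not increase variances. Taking a $1/(2j+2)$-net in each of the $j+1$ arguments bounds the expected norm of the centered part by $C(j+1)\sqrt n\,\rho_j$. Choose $C_0=2C_3$. Markov's inequality, summed over $j$, bounds the probability that (9) fails by $Cn^{-7/2}$. ∎

#### 7.4.5 The second moment

Represent $z=x'-x$ in $[-\ell/2,\ell/2]^n$. Each nonzero entry of the cross-covariance of $Y(x)$ and $Y(x')$ has modulus

$$\prod_{j=1}^n\big|\mathbb E\big[P_{a_j}(\xi_1)P_{b_j}(\xi_1)e^{i\xi_1z_j}\big]\big|,\qquad|a|,|b|\le3.$$

Each factor is at most one. It is also at most $C/|z_j|$, by summation by parts, since the coefficients of $P_0,\dots,P_3$ are bounded uniformly in $K$. All but at most six factors are normalized Dirichlet kernels, and these are bounded by $\exp(-c\min(z_j^2,1))$.

Call $z$ *near* if some entry exceeds $n^{-20}$ in modulus, and *far* otherwise. A near vector satisfies $\max|z_j|\le Cn^{20}$ and $\sum\min(z_j^2,1)\le C\log n$. It has at most $C\log n$ coordinates of modulus greater than one. Round these to integers and replace the others by zero. This covers the near vectors by $e^{C\log^2n}$ balls of radius $C\sqrt{\log n}$. By Lemma 12, the number of near ordered pairs of folds, including equal pairs, is at most $Ne^{Cn\log\log n}$.

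For far $z$, the cross-covariance has operator norm at most $n^{-16}$. On $\{|Y|,|Y'|\le n^3\}$, the joint density of $(Y(x),Y(x'))$ is therefore at most $1+1/n$ times the product of its marginals.

Apply (2) to the pair of gradients of $F$, with a weight supported on far pairs of candidates. For fixed $\omega,\omega'$, the gradients, the Hessians and the conditions in Definition 10 are functions of $Y(x)$ and $Y(x')$. The intensity of such pairs is thus at most $1+1/n$ times the product of the one-point intensities. Hence

$$\mathbb EN^2\le e^{Cn\log\log n}\,\mathbb EN+(1+1/n)(\mathbb EN')^2.$$

Lemma 13 now gives the variance bound, which completes the proof of Proposition 4. ∎

### 7.5 Proof of Theorem 9

Restrict the polynomials to the sphere of radius $\sqrt D$ and normalize them to have variance one. This sphere has volume $D^{n/2}n^{-n/2}e^{O(n)}$. The gradients are standard normal. The Hessian of $f$ is $\sqrt{1-1/D}\,M-uI$, where $M$ has the law of $W_{n,2}$ and is independent of the value and the gradient [2, Lemma 3.2].

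The function $|\psi|^2$ descends to $\mathbb{RP}^n$. Appendix 7.3 applies with $s=\sigma=2$ and with the above volume in place of $\ell^n$. Since $b_k\le e_k+1$ in $\mathbb{RP}^n$, this proves the upper bound.

For the lower bound, let $D\to\infty$. In normal coordinates, the covariance converges with all derivatives to $e^{-|x-y|^2/2}$. Hence $\psi$ converges in law, in $C^1$ on compact sets, to $m$ independent copies of the Bargmann–Fock field. This is the stationary field whose frequency $\xi$ is standard normal.

Sections 7.4.1–7.4.4 use only that the coordinates of $\xi$ are independent, identically distributed, symmetric and uniformly subgaussian, with variance one and $s\in[1/2,2]$. They therefore apply to the limit field. Its expected number of folds per unit volume is at least $n^{n/2}\exp(-d^2I_2(k/d)-Cn)$.

Consider pairs $(Z_-,Z_+)$ of closed submanifolds of dimensions $k$ and $d-k$, lying in the regular part of the zero set inside the open unit ball. Let $T$ be the largest number of such pairs whose intersection matrix modulo two is the identity. Compact regular pieces of a zero set persist under small $C^1$ perturbations, so $T$ is lower semicontinuous. Apply Lemmas 11 and 12 to the folds in the ball of radius $1/2$. The portmanteau theorem gives

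$$\liminf_{D\to\infty}\mathbb ET\ge|B^n|\,n^{n/2}\exp(-d^2I_2(k/d)-Cn),$$

where $|B^n|$ is the volume of the unit ball. For large $D$, the rescaled projective space contains at least $D^{n/2}n^{-n/2}e^{-Cn}/|B^n|$ disjoint unit balls. Cycles in different balls do not meet, so $b_k(X_D;\mathbb Z/2)$ is at least the sum of $T$ over these balls. This proves the lower bound. ∎

## References

[1] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] A. Auffinger, G. Ben Arous and J. Černý, Random matrices and complexity of spin glasses, *Comm. Pure Appl. Math.* 66 (2013).

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[4] G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Related Fields* 108 (1997).

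[5] R. Bott, On a theorem of Lefschetz, *Michigan Math. J.* 6 (1959).

[6] D. S. Dean and S. N. Majumdar, Large deviations of extreme eigenvalues of random matrices, *Phys. Rev. Lett.* 97 (2006).

[7] Y. V. Fyodorov, A. Lerario and E. Lundberg, On the number of connected components of random algebraic hypersurfaces, *J. Geom. Phys.* 95 (2015).

[8] D. Gayet and J.-Y. Welschinger, Lower estimates for the expected Betti numbers of random real hypersurfaces, *J. London Math. Soc.* 90 (2014).

[9] D. Gayet and J.-Y. Welschinger, Expected topology of random real algebraic submanifolds, *J. Inst. Math. Jussieu* 14 (2015).

[10] D. Gayet and J.-Y. Welschinger, Betti numbers of random real hypersurfaces and determinants of random symmetric matrices, *J. Eur. Math. Soc.* 18 (2016).

[11] M. H. Hayes and J. H. McClellan, Reducible polynomials in more than one variable, *Proc. IEEE* 70 (1982).

[12] J. Kent-Dobias, On the topology of solutions to random continuous constraint satisfaction problems, *SciPost Phys.* (2025).

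[13] A. Lerario and E. Lundberg, Gap probabilities and Betti numbers of a random intersection of quadrics, *Discrete Comput. Geom.* 55 (2016).

[14] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Index distribution of Gaussian random matrices, *Phys. Rev. Lett.* 103 (2009).

[15] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[16] F. Nazarov and M. Sodin, Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions, *J. Math. Phys. Anal. Geom.* 12 (2016).

[17] P. Sarnak and I. Wigman, Topologies of nodal sets of random band-limited functions, *Comm. Pure Appl. Math.* 72 (2019).

[18] I. Wigman, On the expected Betti numbers of the nodal set of random fields, *Anal. PDE* 14 (2021).

[19] Y. Yomdin, Global bounds for the Betti numbers of regular fibers of differentiable mappings, *Topology* 24 (1985).

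[20] Q. Zou and M. Jacob, Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks, arXiv:2005.12860 (2020).
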